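# A Short Proof of the Graphoid Property in Possibility Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Vejnarová proved that possibilistic conditional independence, parameterized by a continuous Archimedean $t$-norm, has the intersection property whenever the distribution is strictly positive. Her proof relies on the representation theorem for these $t$-norms and treats the strict and the nilpotent ones separately. We derive the same theorem, for arbitrary universes of discourse, from a cancellation law that follows in a few lines from the intermediate value theorem. No representation, factorization or division into cases is needed. An example shows that the cancellation law is also necessary. Finally, we give an equally short proof that factorization implies the global Markov property, valid for every continuous $t$-norm.

## 1 INTRODUCTION

A graphical model is useful because independence statements can be read from its graph. To obtain all of them from statements about pairs of variables, one needs the intersection property, which distinguishes graphoids from semi-graphoids. Strictly positive probability distributions have this property (Pearl 1988), and it has been sought in other calculi of uncertainty as well.

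For the measure-theoretic form of possibility theory (de Cooman 1997), it is the main result, Theorem 4, of (Vejnarová 2000a). The proof given there has three stages:

1. The $t$-norm is transformed into the product or into Łukasiewicz' $t$-norm by the representation theorem (Mostert and Shields 1957) (Ling 1965).
2. A factorization criterion for independence is computed in each of the two cases.
3. Two factorizations are compared, again in each case.

Several neighbouring results concern finite universes. In (Fonck 1994) the graphoid property is stated for a different relation, defined by pointwise equality of conditional distributions, and the transforms of the two basic $t$-norms are treated separately. Pointwise equality is also the starting point of (Wilson 1994), where intersection is established for a general class of conditional uncertainty measures. In (Hannula 2023) it is proved over positive, multiplicatively cancellative semirings; this excludes the nilpotent $t$-norms, which have zero divisors.

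The proof below removes all three stages by combining two known ideas. One is the conditional cancellation law for $t$-norms (Klement et al. 2000), which we prove from the definitions. The other is the classical probabilistic argument that a conditional distribution depending on neither of two conditioning variables equals the one obtained by omitting both; its abstract form is Propositions 1 and 2 of (Wilson 1994). Our contribution is the observation that these two suffice for the whole theorem.

## 2 BASIC TERMINOLOGY

The definitions are those of (Vejnarová 2000a). None of the results of that paper is used in our proofs.

### 2.1 TRIANGULAR NORMS

A *$t$-norm* $T$ is an associative, commutative and isotone operation on $[0,1]$ with neutral element $1$. We write $a*b$ for $T(a,b)$ and $t^{(n)}$ for $t*\dots*t$ with $n$ factors. Isotonicity gives $a*b\le\min(a,b)$. The $t$-norm is *Archimedean* if $t^{(n)}\to0$ for every $t<1$.

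Let $T$ be continuous. The map $t\mapsto t*b$ runs from $0$ to $b$, so the intermediate value theorem gives

$$a\le b\quad\Longrightarrow\quad a=t*b\ \text{ for some }t\in[0,1].\tag{1}$$

Continuous isotone maps preserve suprema, so for any nonempty family $(a_i)$

$$\sup_i\,(c*a_i)=c*\sup_i a_i.\tag{2}$$

### 2.2 POSSIBILITY DISTRIBUTIONS

Variables take values in arbitrary nonempty sets, finite or infinite. A group of variables is regarded as a single variable, and the empty group has a single value.

A joint *possibility distribution* is a function $\pi$ from the product of these sets to $[0,1]$ with supremum $1$. It is *strictly positive* if it vanishes nowhere. *Marginals* are obtained by taking suprema, for instance $\pi(y)=\sup_x\pi(x,y)$. The arguments indicate which marginal is meant.

A *conditional distribution* is any $[0,1]$-valued function $\pi(x|y)$ satisfying

$$\pi(x,y)=\pi(x|y)*\pi(y).\tag{3}$$

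For continuous $T$ it exists by (1), although it may not be unique.

## 3 CONDITIONAL INDEPENDENCE

The *intersection property* of an independence relation $I$ is the implication

$$[\,I(X,Y|ZW)\wedge I(X,Z|YW)\,]\ \to\ I(X,YZ|W).\tag{A5}$$

### 3.1 CONDITIONAL $T$-INDEPENDENCE

The statement $I_T(X,Y|Z)$ requires $\pi(x,y|z)$ and $\pi(x|z)*\pi(y|z)$ to be equal almost everywhere in de Cooman's sense. By definition, this means that for all $x,y,z$

$$\pi(x,y|z)*\pi(z)=\pi(x|z)*\pi(y|z)*\pi(z).$$

By (3), the left side is $\pi(x,y,z)$, and on the right side $\pi(z)$ can be absorbed into either conditional distribution. The definition can therefore be written as

$$\pi(x,y,z)=\pi(x|z)*\pi(y,z),\tag{4}$$

or equally as

$$\pi(x,y,z)=\pi(x,z)*\pi(y|z).\tag{5}$$

The right sides of (4) and (5) agree however the two conditional distributions are chosen, so neither depends on the choice.

### 3.2 GRAPHOID PROPERTY FOR ARCHIMEDEAN $T$-NORMS

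We begin with the conditional cancellation law.

**Lemma 1** *Let $T$ be a continuous Archimedean $t$-norm. If $a*q=b*q>0$, then $a=b$.*

*Proof.* Call the common value $p$ and suppose that $a<b$. By (1), $a=t*b$ for some $t$, necessarily with $t<1$. Then $p=t*b*q=t*p$. Iterating gives $p=t^{(n)}*p\le t^{(n)}\to0$, which contradicts $p>0$. □

**Theorem 1** (Vejnarová 2000a, Theorem 4) *If $T$ is a continuous Archimedean $t$-norm and $\pi$ is strictly positive, then $I_T$ satisfies (A5).*

*Proof.* Assume $I_T(X,Y|ZW)$ and $I_T(X,Z|YW)$, and fix $x$ and $w$. By (4), for all $y$ and $z$,

$$\pi(x|z,w)*\pi(y,z,w)=\pi(x,y,z,w)=\pi(x|y,w)*\pi(y,z,w).$$

The middle term is positive, so Lemma 1 gives $\pi(x|z,w)=\pi(x|y,w)$. Since this holds for every pair $(y,z)$, both sides equal a constant $c$. Thus

$$\pi(x,y,z,w)=c*\pi(y,z,w)\qquad\text{for all }y,z.$$

Taking the supremum over $(y,z)$ and using (2), we get $\pi(x,w)=c*\pi(w)$. Hence, by (3),

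$$\pi(x,y,z,w)=c*\pi(w)*\pi(y,z|w)=\pi(x,w)*\pi(y,z|w),$$

which is $I_T(X,YZ|W)$ in the form (5). □

This completes the proof of the main theorem. The following example, a generalization of Example 2 of (Vejnarová 2000a), shows that (A5) fails for some strictly positive distribution whenever the cancellation law fails.

**Example 1** Let $T$ be any $t$-norm for which $a*q=b*q=p>0$ with $a<b$. Define a distribution of three binary variables by the table

| $\pi(x,y,z)$ | $y=z=0$ | $y=z=1$ | $y\ne z$ |
|---|---|---|---|
| $x=0$ | $1$ | $1$ | $q$ |
| $x=1$ | $a$ | $b$ | $p$ |

Since $0<p\le\min(a,q)$, the distribution is strictly positive and its marginal $\pi(y,z)$ is the first row. The marginals of $Y$ and of $Z$ are identically $1$. Conditional distributions given $Y$, given $Z$ or given the empty group therefore exist and equal the corresponding joint ones, even if $T$ is discontinuous.

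In particular, $\pi(x|z)$ equals $1$ for $x=0$. For $x=1$ it equals $a$ if $z=0$ and $b$ if $z=1$. So (4) holds in every cell, giving $I_T(X,Y|Z)$, and the symmetry of the table gives $I_T(X,Z|Y)$. However,

$$\pi(1,0,0)=a\ne b=\pi_X(1)*\pi_{YZ}(0,0),$$

so $I_T(X,YZ|\emptyset)$ fails. ◇

Consequently, neither assumption on $T$ can be omitted from Theorem 1.

**Example 2** Let $T$ be continuous but not Archimedean. Then $t^{(n)}$ decreases to a limit $e>0$ for some $t<1$, and continuity gives $t*e=e=1*e$. Example 1 applies with $a=t$, $b=1$ and $q=e$. (The need for the Archimedean property is also reported in the abstract of (Vejnarová 2000b).) ◇

Continuity is not repeated in the original wording of the theorem, but it is the standing assumption of that paper and is used in its proof. Without it the statement is false.

**Example 3** Put

$$a*b=\begin{cases}\min(a,b)&\text{if }\max(a,b)=1,\\ 1/4&\text{if }a,b\in(1/2,1),\\ 0&\text{otherwise.}\end{cases}$$

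This operation is commutative and isotone, with neutral element $1$. Any product of three numbers smaller than $1$ is $0$ in either bracketing, so it is associative and Archimedean. Example 1 applies with $a=q=0.6$ and $b=0.7$. ◇

## 4 MARKOV PROPERTIES AND FACTORIZATION

The two factorization criteria of (Vejnarová 2000a) are used there once more, in Theorem 7, to derive the global Markov property from factorization for Archimedean $t$-norms. We show that the representation theorem can be avoided here too.

### 4.1 THE GLOBAL MARKOV PROPERTY

Let the variables $(X_i)_{i\in V}$ be indexed by the vertices of a finite undirected graph. A set $S$ *separates* $A$ from $B$ if it meets every path from $A$ to $B$. The distribution has the *global Markov property* (G) if $I_T(X_A,X_B|X_S)$ holds for all disjoint $A,B,S\subseteq V$ with $S$ separating $A$ from $B$.

### 4.2 FACTORIZATION

The distribution *factorizes*, or has property (F), if it is a $*$-product of $[0,1]$-valued functions $\psi_C(x_C)$, where $C$ runs over the sets of pairwise adjacent vertices.

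The next lemma is related to Property 3 of (Fonck 1994) and to (Jiroušek 2008), where factorization is defined by an operator of composition.

**Lemma 2** *Let $T$ be continuous. If $\pi(x,y,z)=f(x,z)*g(y,z)$ for some $[0,1]$-valued functions $f$ and $g$, then $I_T(X,Y|Z)$.*

*Proof.* Fix $z$ and put $\alpha=\sup_x f(x,z)$ and $\beta=\sup_y g(y,z)$. By (2), $\pi(x,z)=f(x,z)*\beta$ and $\pi(z)=\alpha*\beta$. By (1), we can write $g(y,z)=t_y*\beta$. Then

$$\pi(y,z)=\alpha*g(y,z)=t_y*\pi(z),\qquad \pi(x,y,z)=\pi(x,z)*t_y.$$

The first equation allows us to take $\pi(y|z)=t_y$, and the second is then (5). □

The remaining step is the usual graph argument (Lauritzen 1996).

**Theorem 2** *For every continuous $t$-norm and every possibility distribution, (F) implies (G).*

*Proof.* Let $S$ separate $A$ from $B$. Let $\bar A$ consist of $A$ and all vertices reachable from it by paths avoiding $S$, and put $\bar B=V\setminus(\bar A\cup S)$. Then $B\subseteq\bar B$, and no edge joins $\bar A$ to $\bar B$. Each set $C$ in the factorization therefore lies in $\bar A\cup S$ or in $\bar B\cup S$, and grouping the factors gives

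$$\pi(x)=f(x_{\bar A},x_S)*g(x_{\bar B},x_S).$$

By (2),

$$\pi(x_A,x_B,x_S)=\Big(\sup_{x_{\bar A\setminus A}}f(x_{\bar A},x_S)\Big)*\Big(\sup_{x_{\bar B\setminus B}}g(x_{\bar B},x_S)\Big).$$

Lemma 2 now yields $I_T(X_A,X_B|X_S)$. □

## 5 CONCLUSIONS

The intersection property of conditional $T$-independence follows from one cancellation and one marginalization. Strict positivity and the Archimedean property serve only to permit the cancellation, which turns almost everywhere equality of conditional distributions into pointwise equality.

The passage from factorization to the global Markov property needs no cancellation, so it also holds for Gödel's $t$-norm (the minimum), a case left open in (Vejnarová 2000a). We claim no priority for this extension, since we have seen only the abstracts of (Vejnarová 2000b), (Vejnarová 2002) and (Jiroušek 2008). For the same reason, our comparison of proofs does not cover those three papers.
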